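# No mirror needed: one cubic identity gives the implicit bias of unbalanced initializations

Claude

*Autonomous unpublished manuscript*

## Abstract

When many predictors fit the training data, the relative scale of a network's layers helps decide which one is learned. Kunin et al. made this precise for a linear network with one hidden neuron: for every imbalance between the layers, they identified a function that gradient flow minimizes among all interpolants. Their proof constructs a time-warped mirror flow. In this work, we give a half-page proof by elementary algebra. Written in the network's own parameters, their objective is a cubic polynomial, and its excess over the value at the learned predictor is a sum of two nonnegative terms. The same argument covers trajectories on which the output weight changes sign, a case that they left open. We also derive the model's exact solutions with one formula for all imbalances.

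## 1 Introduction

An overparameterized network can fit its training set in infinitely many ways, and training selects one of them. The selection rule, called the *implicit bias*, is known exactly for only a few models. One is the linear network $f(x;\theta)=aw^\intercal x$, which Kunin et al. [1] use as a minimal model of lazy and rich learning. Their Theorem 3.1, extending Azulay et al. [2], expresses the learned predictor as the solution of an explicit optimization problem. One can approach this theorem in function space or in parameter space.

**Function space.** The proof in [1, Appendices A.3 and A.4] eliminates the parameters to obtain a preconditioned flow for the predictor $\beta=aw$. It inverts the preconditioner, solves a differential equation for a scalar time warp that turns the inverse into a Hessian, and integrates this Hessian to find a potential. It concludes by convexity and the KKT conditions, with a multiplier given by an improper integral that is required to converge. Even if the potential and the warp are supplied in advance, one must compute the Hessian of a nested radical and compare it with the preconditioner.

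**Parameter space.** The radicals come from eliminating the parameters. If we keep the parameters, two elementary facts suffice: the pair $(a,w)$ stays on a hyperboloid, and $w$ moves only along the training inputs. Every competing interpolant can be placed on the same hyperboloid and compared with the learned one directly.

**Our contributions.** In Section 3 we prove Theorem 3.1 of [1] in full, including uniqueness of the minimizer. The proof never differentiates the objective. It uses no equation for $\dot\beta$, no matrix inverse, no change of time and no convex analysis, and it relies on no cited result. In Section 4 we remove the theorem's hypothesis that the predictor never vanishes. There we also give a short derivation of the exact solutions of [1].

**Notation.** The data are $X\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$, and an *interpolant* is a solution of $X\beta=y$. The parameters $a\in\mathbb R$ and $w\in\mathbb R^d$ follow gradient flow on $\mathcal L=\frac12\|\rho\|^2$, where $\rho=X\beta-y$ and $\beta=aw$:

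$$
\dot a=-w^\intercal X^\intercal\rho,\qquad \dot w=-aX^\intercal\rho. \tag{1}
$$

A subscript $0$ marks an initial value. Since $a\dot a=w^\intercal\dot w$, the *imbalance* $\delta=a^2-\|w\|^2$ is constant in time.

Layer-specific learning rates $\eta_a,\eta_w>0$ reduce to (1) in the variables $\sqrt{\eta_w}\,a$, $\sqrt{\eta_a}\,w$ and $\sqrt{\eta_a\eta_w}\,y$. The imbalance is then $\eta_wa^2-\eta_a\|w\|^2$ and the predictor is $\sqrt{\eta_a\eta_w}\,\beta$. This is the normalization adopted for the theorem in [1, Appendix A.3], so unit rates lose no generality.

## 2 Related Work

**Implicit bias.** Gunasekar et al. [3] characterized the interpolant selected by mirror descent, and Woodworth et al. [4] determined the bias of diagonal linear networks. Azulay et al. [2] introduced time warping and proved the single-neuron theorem for $\delta\ge0$. Kunin et al. [1] extended it to all $\delta$. We take the statement and the objective from these two papers.

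The closest recent treatment is by Vega et al. [5]. They develop a general theory of time-warped mirror flows, including convergence, and replace the KKT multiplier by a projection onto $\ker X$. Their application to linear networks still computes the Hessian of the potential. It assumes a balanced initialization with loss below that of the zero predictor, and their Remark 3.7 sets the unbalanced computation aside as very technical. All the proofs of the theorem that we know pass through such a Hessian.

**Conserved quantities.** Both invariants that we use are known. Conservation of the imbalance appears in Saxe et al. [6] and Du et al. [7]. The fact that first-layer updates lie in the row space of $X$ is used by Min et al. [8] and Gruber and Avron [9] to relate the learned predictor to the minimum-norm interpolant. For $\delta=0$, an equivalent invariant in function space appears in [5, Corollary 3.8]. What we add is identity (4) below, which turns these two facts into the full variational statement.

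**Exact solutions.** Fukumizu [10] and Braun et al. [11] solved balanced linear networks through a matrix Riccati equation. Dominé et al. [12] extended this to unbalanced initializations, obtaining the Gram matrix of the weights for a class of networks that includes the present model. Proposition 4.2 is a vector form of that linearization, also familiar from Oja's flow [13]. We claim no novelty for its method.

## 3 A Minimal Proof of the Implicit Bias

Following [1], define

$$
\Psi_\delta(\beta)=\frac13\Big(\sqrt{\delta^2+4\|\beta\|^2}-2\delta\Big)\sqrt{\sqrt{\delta^2+4\|\beta\|^2}+\delta},
\qquad
\psi_\delta=\sqrt{\sqrt{\delta^2+4\|\beta_0\|^2}-\delta}.
$$

**Theorem 3.1** (Theorem 3.1 in Kunin et al. [1]). *Let $\delta\in\mathbb R$. Suppose that $\beta(t)\ne0$ for all $t\ge0$ and that $\beta(t)$ converges to an interpolant $\beta(\infty)$. Then $\beta(\infty)$ is the unique minimizer of*

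$$
Q(\beta)=\Psi_\delta(\beta)-\psi_\delta\frac{\beta_0^\intercal\beta}{\|\beta_0\|}
\qquad\text{subject to}\quad X\beta=y.
$$

*Proof.* The weight $a(t)$ never vanishes, and the map $(a,w)\mapsto(-a,-w)$ preserves (1), $\beta$ and $\delta$. We may therefore assume $a(t)>0$, so that the trajectory lies in the closed set

$$
\mathcal H=\{(b,v)\in\mathbb R\times\mathbb R^d:\ b\ge0,\ \ b^2-\|v\|^2=\delta\}.
$$

**Step 1: The objective is a cubic.** Every $\beta\in\mathbb R^d$ equals $bv$ for some $(b,v)\in\mathcal H$. For $\beta\neq0$, this holds because $b^2-\|\beta\|^2/b^2$ takes every real value on $b>0$. For $\beta=0$, choose a point of $\mathcal H$ with $v=0$ if $\delta\ge0$, and one with $b=0$ if $\delta<0$. On $\mathcal H$,

$$
\sqrt{\delta^2+4\|bv\|^2}\;=\;b^2+\|v\|^2\;=\;2b^2-\delta\;=\;2\|v\|^2+\delta. \tag{2}
$$

Hence $\Psi_\delta(bv)=\frac{\sqrt2}{3}(2b^2-3\delta)\,b$ and $\psi_\delta\,\beta_0/\|\beta_0\|=\sqrt2\,w_0$, which gives

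$$
\frac{Q(bv)}{\sqrt2}=\frac23b^3-\delta b-w_0^\intercal(bv). \tag{3}
$$

**Step 2: The final weights can replace the initial ones.** The trajectory is bounded, by (2) and the convergence of $\beta(t)$. Let $(a,w)\in\mathcal H$ be a limit point as $t\to\infty$, so that $aw=\beta(\infty)$. By (1), $\dot w(t)$ always lies in the row space of $X$, and therefore so does $w-w_0$. Let $bv$ be any interpolant, with $(b,v)\in\mathcal H$. Then $bv-aw\in\ker X$, so

$$
w_0^\intercal(bv-aw)=w^\intercal(bv-aw).
$$

**Step 3: The difference factors.** Since both points lie in $\mathcal H$, we have $\|w\|^2=a^2-\delta$ and $2w^\intercal v=a^2+b^2-2\delta-\|v-w\|^2$. Use (3) and Step 2, and then substitute these two expressions. The terms in $\delta$ cancel:

$$
\begin{aligned}
\frac{Q(bv)-Q(aw)}{\sqrt2}
&=\frac23(b^3-a^3)-\delta(b-a)-b\,w^\intercal v+a\|w\|^2\\
&=\frac{b^3-3a^2b+2a^3}{6}+\frac b2\|v-w\|^2\\
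&=\frac{b+2a}{6}\,(b-a)^2+\frac b2\,\|v-w\|^2 .
\end{aligned} \tag{4}
$$

As $a,b\ge0$, both terms are nonnegative. If both vanish, then $b=a$ and $b(v-w)=0$, so $bv=aw$. ∎

**Interpreting the mirror flow.** The computation in (4) also explains the objects in the earlier proofs. It shows that $\sqrt2\,w$ is a subgradient of $\Psi_\delta$ at $aw$, so the mirror variable is the first layer, up to a constant. By (2), the time warp found in [1] is

$$
g=\sqrt{\sqrt{\delta^2+4\|\beta\|^2}+\delta}=\sqrt2\,a,
$$

which is the second layer, up to the same constant. The time-warped mirror flow $\frac{d}{dt}\nabla\Psi_\delta(\beta)=-gX^\intercal\rho$ is thus the original equation $\dot w=-aX^\intercal\rho$.

## 4 Sign Changes and Exact Solutions

The proof of Theorem 3.1 is complete. We now record two further results that are short in parameter space.

**Allowing the predictor to vanish.** Whether the output weight can change sign depends on the imbalance.

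***Upstream.*** For $\delta>0$ we have $a^2\ge\delta$, so the sign is fixed.

***Balanced.*** For $\delta=0$, the only point with $a=0$ is the equilibrium at the origin, so the sign is again fixed.

***Downstream.*** For $\delta<0$, the flow crosses $a=0$ at every such point with $w^\intercal X^\intercal y\ne0$. Theorem 3.1 excludes these trajectories.

Kunin et al. prove that there is at most one crossing when the inputs are whitened. They suggest that this persists for general data, and that their theorem might then extend [1, Appendix A.4.3]. The next result confirms both suggestions, provided that the linear term carries the *final* sign of $a$. Let $P$ be the orthogonal projection onto $\ker X$, and let $\beta_*$ be the minimum-norm least squares solution.

**Theorem 4.1.** *For any data and any initialization that is not an equilibrium, $a(t)$ vanishes at most once. Let $s\in\{\pm1\}$ be its sign for large $t$. If $\beta(t)$ converges to an interpolant, then $\beta(\infty)$ is the unique minimizer of*

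$$
\Psi_\delta(\beta)-\sqrt2\,s\,w_0^\intercal\beta\qquad\text{subject to}\quad X\beta=y.
$$

*Moreover, with $\gamma=\delta+\|Pw_0\|^2$,*

$$
\beta(\infty)=\beta_*+s\sqrt{\frac{\gamma+\sqrt{\gamma^2+4\|\beta_*\|^2}}{2}}\;Pw_0. \tag{5}
$$

The proof is in Appendix A.1. In the absence of a sign change, (5) was obtained for a one-dimensional kernel in [1, Appendix A.4.4], and for $\delta=0$ in [5, Corollary 3.8]. The factor $s$ accounts for the reflected solution that [1] reports, without proof, for crossing trajectories.

**Solving the whitened dynamics.** Suppose that $X^\intercal X=\mathbf I_d$ and $\beta_*=X^\intercal y\ne0$. Kunin et al. solve this case through Riccati and Bernoulli equations, treating $\delta>0$, $\delta=0$ and $\delta<0$ separately. The linearization recalled in Section 2 handles all three together. Set

$$
\lambda_\pm=\frac{\delta\pm\sqrt{\delta^2+4\|\beta_*\|^2}}2,\qquad
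c_\pm=\pm\frac{\lambda_\pm a_0+w_0^\intercal\beta_*}{\lambda_+-\lambda_-},\qquad
E_\lambda(t)=\frac{e^{\lambda t}-1}{\lambda},
$$

with $E_0(t)=t$.

**Proposition 4.2.** *In the whitened setting, for every initialization and all $t\ge0$,*

$$
a(t)=\frac{c_+e^{\lambda_+t}+c_-e^{\lambda_-t}}{\sqrt{N(t)}},\qquad
w(t)=\frac{w_0+\big(c_+E_{\lambda_+}(t)+c_-E_{\lambda_-}(t)\big)\beta_*}{\sqrt{N(t)}},
$$

*where $N=1+2c_+^2E_{2\lambda_+}+4c_+c_-E_\delta+2c_-^2E_{2\lambda_-}$.*

The proof is in Appendix A.2. If $c_+\ne0$, then $N(t)\sim c_+^2e^{2\lambda_+t}/\lambda_+$, and $(a,w)$ converges to $\operatorname{sgn}(c_+)\big(\sqrt{\lambda_+},\,\beta_*/\sqrt{\lambda_+}\big)$. This recovers the criterion of [1] that the sign of $\lambda_+a_0+w_0^\intercal\beta_*$ selects the branch of minima.

## 5 Conclusion

The implicit bias of the single-neuron linear network follows from two invariants and the factorization $b^3-3a^2b+2a^3=(b+2a)(b-a)^2$. The imbalance cancels from the comparison, so one computation serves upstream, balanced and downstream initializations.

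**Limitations.** As in [1, 2], convergence to an interpolant is a hypothesis of the theorem. Our proof verifies a known objective, whereas the mirror flow method is also a way to discover one. We do not revisit the results of [1] on wide, deep or piecewise linear networks.

**Future work.** First-layer updates lie in the row space of the data in wider and deeper networks too. It would be useful to know for which initializations their conserved quantities yield an identity like (4).

## Appendix A: Sign Changes and Exact Solutions

### A.1 Proving Theorem 4.1

**At most one crossing.** By uniqueness of solutions to (1), a trajectory that does not start at an equilibrium never reaches one in finite time. Thus $\dot{\mathcal L}=-\dot a^2-\|\dot w\|^2<0$ for all $t$. Whenever $a(t)=0$, the loss equals $\frac12\|y\|^2$, and a strictly decreasing function takes this value at most once.

**The implicit bias.** The map $(a,w)\mapsto(-a,-w)$ preserves $\beta$, $\delta$ and $sw_0$, so we may assume $s=1$. By (2), the objective $Q(\beta)=\Psi_\delta(\beta)-\sqrt2\,w_0^\intercal\beta$ satisfies (3) on $\mathcal H$. The trajectory lies in $\mathcal H$ for large $t$, so Steps 2 and 3 of Section 3 apply unchanged.

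**The closed form.** Keep $s=1$, let $(a,w)$ be the limit point from Step 2, and put $u=(\mathbf I_d-P)w$. Since $aw$ is an interpolant, $au=\beta_*$. Since $Pw=Pw_0$, we have

$$
\beta(\infty)=\beta_*+aPw_0,\qquad a^2-\|u\|^2=\gamma.
$$

Applying (2) to $(a,u)$, with $\gamma$ in place of $\delta$, gives $2a^2-\gamma=\sqrt{\gamma^2+4\|\beta_*\|^2}$. As $a\ge0$, this is (5). ∎

### A.2 Proving Proposition 4.2

With $X^\intercal X=\mathbf I_d$ and $\|w\|^2=a^2-\delta$, equation (1) for $\theta=(a,w)$ becomes

$$
\dot\theta=F\theta-a^2\theta,\qquad F=\begin{pmatrix}\delta&\beta_*^\intercal\\ \beta_*&0\end{pmatrix}. \tag{6}
$$

Let $(p(t),z(t))=e^{tF}\theta_0$ and $N(t)=1+2\int_0^tp(\tau)^2\,d\tau\ge1$. Because $\dot N/(2N)=p^2/N$, the curve $(p,z)/\sqrt N$ solves (6) with initial value $\theta_0$. By uniqueness, it equals $\theta$.

It remains to evaluate $p$, $z$ and $N$. From $\dot p=\delta p+\beta_*^\intercal z$ and $\dot z=p\beta_*$, we obtain

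$$
\ddot p=\delta\dot p+\|\beta_*\|^2p,\qquad p(0)=a_0,\qquad \dot p(0)=\delta a_0+w_0^\intercal\beta_*.
$$

The characteristic roots are $\lambda_+>0>\lambda_-$, with $\lambda_++\lambda_-=\delta$, so $p=c_+e^{\lambda_+t}+c_-e^{\lambda_-t}$. Integrating $\dot z=p\beta_*$ and $\dot N=2p^2$ gives the stated formulas. ∎
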